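# Subquadratic Space for the Convex Recurrence of RNA Structure

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We study the memory needed to solve the two dimensional recurrence that Eppstein, Galil and Giancarlo used for RNA secondary structure without multiple loops. Linear weight functions need only linear space, but the existing algorithms for general convex weights use quadratic space. Suppose that the weight function is convex, that the input is read-only, and that each table value is a nondecreasing function of the corresponding minimum, as it is for RNA. We then solve the recurrence exactly and deterministically in space $O(n^{1.925})$ and time $O(n^{2.075}\log^4 n)$. The concave case meets a barrier. A polynomial time algorithm for it with space $O(n^{2-\epsilon})$ would decide reachability in directed graphs with $N$ edges in polynomial time and $O(N^{1-\epsilon/7})$ bits.

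## Introduction

Eppstein, Galil and Giancarlo [3] considered the recurrence

$$E[i,j] = \min_{\substack{1 \le i' < i \\ 1 \le j' < j}} D[i',j'] + w(i'+j',\, i+j), \qquad D[i,j]=f_{ij}(E[i,j]), \tag{1}$$

where $i$ and $j$ are at most $n$, and $E$ is given on the first row and column. In their terminology $w$ is *convex* if, for all $x\le x'<y\le y'$,

$$w(x,y)+w(x',y') \ge w(x,y')+w(x',y), \tag{2}$$

and *concave* if the reverse inequality holds. Thus $\log(y-x)$ is convex and $(y-x)^2$ is concave. They solved both cases in time $O(n^2\log^2 n)$. Larmore and Schieber [6] lowered this to $O(n^2\alpha(n))$ for convex $w$ and $O(n^2)$ for concave $w$, where $\alpha$ is the inverse Ackermann function.

In the application to RNA, a point $(i,j)$ stands for a base pair, and $w$ is the energy of a loop, which is taken to be convex. With a pairing energy $c_{ij}$ and a hairpin energy $h_{ij}$, both determined by the sequence, we have

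$$f_{ij}(e)=\min(e+c_{ij},\,h_{ij}). \tag{3}$$

The input then has size $O(n)$, yet the algorithms above store order $n^2$ numbers. We ask whether convexity, which saves so much time in recurrence 1, can also save space.

If $w$ is linear, a sweep by rows needs space $O(n)$, as in Hirschberg's algorithm for common subsequences [5]. The idea extends to weights with few linear pieces [8], and to other dynamic programs in which few values cross the frontier of a sweep [9]. General convex weights do not have this property. For the related problem of alignment with convex or concave gap costs, Rabani and Galil [10] showed that the standard fast algorithms use $\Omega(n^2)$ space on some inputs. Savitch's method [11] solves shortest path problems such as the one given by equation 3 in very little space, but its time is not polynomial. We know of no earlier polynomial time algorithm for recurrence 1, with general convex $w$, that uses space $O(n^{2-\epsilon})$.

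In this paper we give one. We assume that $w$ is convex and that every $f_{ij}$ is nondecreasing. For any $S$ between $n^{77/40}=n^{1.925}$ and $n^2$, our algorithm uses space $O(S)$ and time $O((n^4/S)\log^4 n)$. It lists all values of $E$, and it can trace back an optimal structure. It rests on a property of the optimal paths: truly subquadratically many disjoint optimal paths can advance a constant fraction of the way in both coordinates.

The convex and concave cases have almost the same time complexity, but our method does not carry over from one to the other. We show that truly subquadratic space and polynomial time for concave $w$ would give truly sublinear space and polynomial time for reachability in sparse directed graphs. As far as we know, the best space bound for that problem is still the $N/2^{\Theta(\sqrt{\log N})}$ of Barnes, Buss, Ruzzo and Schieber [1]; see [2] for a recent account.

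We count space in words of working memory. The input is read-only and the output write-only. Every value occupies $O(1)$ words. Additions, comparisons, and evaluations of $w$, of $f_{ij}$ and of the boundary values take constant time. The values of $w$ are finite, while those of $D$ and $E$ may be $+\infty$.

We do not claim that the exponent $1.925$ is optimal. Our proof also uses the fact that every point above and to the left of $(i,j)$ competes under the same function $w$. It therefore does not cover the gap problem of [10], or RNA models that give bulges a separate energy function.

## Overtaking Along Chains of Winners

The *diagonal* of a point $p=(i,j)$ is $d(p)=i+j$, and its *position* is $\xi(p)=i-j$. We write $p<q$ when both coordinates of $p$ are smaller than those of $q$. Equivalently,

$$|\xi(q)-\xi(p)|<d(q)-d(p). \tag{4}$$

The *offer* of a point $a$ to a diagonal $t>d(a)$ is the pair $(D[a]+w(d(a),t),\,a)$. We compare offers lexicographically, using one fixed order on the points to break ties. We write $a\prec_t a'$ if $a$ makes the smaller offer to $t$. This is a total order on the points that lie before diagonal $t$. For two points on the same diagonal it does not depend on $t$.

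If $q$ is not in the first row or column, its *winner* $\pi(q)$ is the point $a<q$ that is least in $\prec_{d(q)}$. The *links* $\pi(q)\to q$ form a forest, and a *chain* is a directed path in this forest. Chains are *disjoint* if they share no point. We count a point among its own ancestors.

Convexity enters only through the following familiar fact, which is the argument of lemma 5 in [3].

**Lemma 1.** Let $w$ be convex and $d(a)\le d(a')<t\le t'$. If $a\prec_t a'$, then $a\prec_{t'}a'$.

**Proof:** By inequality 2, the difference $w(d(a),t)-w(d(a'),t)$ does not increase with $t$. Nothing else in the comparison depends on $t$. •

Until the last section, $w$ is convex. We study chains that begin with poor offers to a distant diagonal and end with a good one. The next lemma says that, before such a chain can enter the range of another good point, it must overtake that point with respect to a nearer diagonal.

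**Lemma 2.** Let $G$ be an initial segment of $\prec_t$, and let $p\in G$. Consider a chain that starts on or before diagonal $d(p)$, ends before diagonal $t$, and has no point in $G$ except possibly its last. Let $u$ be its last point with $d(u)\le d(p)$. Suppose that it has a link $a\to z$ with $p<z$, and that $\max(d(a),d(p))<\tau\le d(z)$. Then $d(a)>d(p)$ and

$$a\prec_\tau p\prec_\tau u.$$

**Proof:** Neither $a$ nor $u$ is the last point of the chain. Hence neither is in $G$, so $p\prec_t a$ and $p\prec_t u$. Since $a$ is the winner at $z$ and $p<z$, we also have $a\prec_{d(z)}p$. We now apply lemma 1 three times.

If $d(a)\le d(p)$, then $a\prec_t p$, which is false. So $d(a)>d(p)$.

If $p\prec_\tau a$, then $p\prec_{d(z)}a$, which is false. So $a\prec_\tau p$.

If $u\prec_\tau p$, then $u\prec_t p$, which is false. So $p\prec_\tau u$. •

Let $\ell$ be a power of two. A *window* of *size* $\ell$ and *base* $x$ consists of the points $p$ with $x<d(p)\le x+\ell$ whose positions lie in a given interval of $\ell$ integers. Fix a window, a diagonal $t$, and an initial segment $G$ of $\prec_t$. A *climb* is a chain with the following properties:

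(1) Its first point lies on or before diagonal $x$.

(2) Its last point, which we call its *summit*, lies in the window and in $G$.

(3) None of its other points is in $G$.

Let $C(\ell,m)$ be the largest number of disjoint climbs with at most $m$ links each, over all choices of a window of size $\ell$, of $t$, and of $G$. A window contains order $\ell^2$ points, but few of them can be summits of short disjoint climbs.

**Lemma 3.** $C(\ell,m)\le 10\,\ell^{5/4}m^6$ for all $m\ge0$.

**Proof:** It is enough to treat integers $m$. We use induction on $m$, for all $\ell$ at once. Every climb has a link, so $C(\ell,0)=0$. Now let $m\ge1$, and fix a family of disjoint climbs.

Halve the window's interval of positions repeatedly, obtaining $\ell/s$ intervals of length $s$ for each $s=1,2,4,\dots,\ell$. For each interval that contains positions of summits, choose one of those summits with the smallest diagonal as its *leader*. For a summit $q$, let $\lambda_s$ be $d(q)$ minus the diagonal of the leader of the interval of length $s$ containing $\xi(q)$. Then $\lambda_s$ is nondecreasing in $s$, and $\lambda_s<\ell$.

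Points with the same position have diagonals of the same parity. So if $\lambda_1<2$, then $q$ is itself the leader of a unit interval. There are at most $\ell$ such summits.

For any other summit, take the largest $s$ with $\lambda_s\ge2s$. Then $s\le\ell/4$, and $\lambda_s\le\lambda_{2s}<4s$. Thus $es\le\lambda_s<(e+1)s$ for $e=2$ or $e=3$. We group these climbs by $s$, by the interval $U$ of length $s$ containing $\xi(q)$, and by $e$.

Consider one group. Let $p$ be the leader of $U$, and put $\tau=d(p)+es$. A climb of the group has a summit $q$ with $\tau\le d(q)<\tau+s$, so it has a link $a\to z$ with $d(a)<\tau\le d(z)$. Since $z$ equals or precedes $q$,

$$|\xi(z)-\xi(p)|\le \big(d(q)-d(z)\big)+|\xi(q)-\xi(p)|<2s\le d(z)-d(p).$$

Therefore $p<z$, and lemma 2 applies. Let $u$ be as in that lemma, and let $G'$ be the set of points that precede $p$ in $\prec_\tau$. Then $u\notin G'$, $a\in G'$, and $u$ comes before $a$ on the chain. We extract two shorter climbs.

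The *early part* runs from $u$ to the first later point $v$ that is in $G'$. This point is $a$ or comes before $a$, so $d(p)<d(v)<\tau$. Its position is within $(e+1)s$ of $\xi(q)$. It therefore lies in an interval of $(2e+3)s\le 4es$ integers that depends only on the group. So the early part is a climb for $\tau$, $G'$, and one of $e$ fixed windows of size $4s$ and base $d(p)$.

The *late part* runs from $a$ to $q$. It is a climb for $t$, $G$, and the window of size $s$ with base $\tau-1$ and positions $U$.

The two parts have no link in common. Hence the early part has at most $3m/8$ links, or the late part has at most $5m/8$. Parts of different climbs are disjoint, so the group has at most $e\,C(4s,3m/8)+C(s,5m/8)$ members. Adding over the groups, with $s$ running through powers of two, gives

$$C(\ell,m)\le \ell+\sum_{s\le \ell/4}\frac{\ell}{s}\Big(5\,C(4s,3m/8)+2\,C(s,5m/8)\Big). \tag{5}$$

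Now

$$5\cdot4^{5/4}\left(\tfrac38\right)^6+2\left(\tfrac58\right)^6<0.2, \qquad \sum_{s\le\ell/4}s^{1/4}\le\frac{(\ell/4)^{1/4}}{1-2^{-1/4}}<4.5\,\ell^{1/4}.$$

By induction the right side of inequality 5 is at most $\ell+9\,\ell^{5/4}m^6\le10\,\ell^{5/4}m^6$. •

## Chains That Advance in Both Coordinates

Fix an integer $k$ with $1\le k\le n$, and let $b=\lceil n/k\rceil$. For $0\le I,J<k$, *band* $I$ consists of the rows $Ib<i\le(I+1)b$, and *tile* $(I,J)$ is the part of that band with $Jb<j\le(J+1)b$. For a point $p$ in tile $(I,J)$, let

$$F(p)=\{(i,j): i\le (I-2)b,\ j\le (J-2)b\}.$$

The *anchor* of $p$ is its last ancestor in $F(p)$, if it has one. The *trail* of $p$ is the chain from its anchor to $p$. If $p$ has no anchor, its trail starts at the root of its tree.

The anchors are the only points whose values our algorithm will keep permanently, so we need to count them. For each point $u$ that is an anchor, choose one point whose anchor is $u$, and let $P_u$ be the trail of that point.

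**Lemma 4.** For any $m\ge1$, at most $6n^2/m$ of the chains $P_u$ have more than $m$ links.

**Proof:** Let $z\ne u$ be a point of $P_u$, and suppose that $P_u$ ends in tile $(I,J)$. The successor of $u$ on this chain has row greater than $(I-2)b$ or column greater than $(J-2)b$.

In the first case the row of $z$ is greater than $(I-2)b$ and at most $(I+1)b$. Given $z$, this leaves three choices for $I$. Each choice determines $u$, as the last ancestor of $z$ whose row is at most $(I-2)b$. The second case is symmetric.

So each point occurs, other than as the first point, on at most six of the chains. Their total number of links is therefore at most $6n^2$. •

**Lemma 5.** For any $m\ge1$, the number of chains $P_u$ with at most $m$ links is $O(k^3n^{5/4}m^6)$.

**Proof:** Group these chains by the tile $(I,J)$ in which they end, and by the number $x=b\lceil d(u)/b\rceil$. There are $O(k^3)$ groups. The chains of one group are disjoint: their end points have the same set $F$, and the anchor is the last ancestor in $F$ of any point on the chain.

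Fix a group. Put $t=(I+J)b+1$, and

$$R=\{(i,j): i+j\le x,\ i\le(I-1)b,\ j\le(J-1)b\}.$$

Since $x-d(u)<b$, every point of $P_u$ on or before diagonal $x$ belongs to $R$. Also $x<t$, and $P_u$ ends after diagonal $t$. So $P_u$ has a link $a\to z$ with $d(a)<t\le d(z)$. The column of $z$ is at most $(J+1)b$, so its row is greater than $(I-1)b$. In the same way its column is greater than $(J-1)b$. Hence $v<z$ for every $v\in R$.

Suppose first that $d(a)\le x$. Then $a\in R$. Because $a$ wins at $z$, it is the best point of $R$ on its own diagonal. This diagonal is greater than $x-b$, so there are at most $b$ possible points $a$, and at most $b$ such chains in the group.

Suppose now that $d(a)>x$. Let $r$ be the least point of $R$ in $\prec_t$, and let $G$ be the set of points that precede $r$ in $\prec_t$. No point of $R$ is in $G$. We have $a\prec_{d(z)}r$ and $d(r)<d(a)$, so lemma 1 shows that $a\in G$. The first point of $P_u$ in $G$ thus exists, and lies after diagonal $x$. The part of $P_u$ up to that point is a climb for $t$, $G$, and a window with base $x$ that contains all later points of the matrix. Such a window can be taken of size less than $4n$. By lemma 3 the group has $O(n^{5/4}m^6)$ chains of this kind. •

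**Theorem 1.** If $w$ is convex, then for any values of $D$ the number of distinct anchors is $O(n^2/k+k^9n^{5/4})$. For $k=O(n^{3/40})$ this is $O(n^2/k)$.

**Proof:** Take $m=k$ in lemmas 4 and 5. •

## Recomputing Within Strips

From now on we also assume that each $f_{ij}$ is nondecreasing. The algorithm maintains a set $X$ of anchors, together with their true values of $D$.

A *run* on a set of points $Y$ evaluates recurrence 1 on $Y\cup X$, allowing only points of $Y\cup X$ as candidates. An empty minimum is $+\infty$. Each point records the best offer that it receives. A point of $X$ does so too, but it uses its stored value of $D$ when making offers of its own.

The next lemma is a simple form of the sparse algorithm of Eppstein, Galil, Giancarlo and Italiano [4]. We prove it in order to account for space and for our rule on ties.

**Lemma 6.** Suppose that we have a set of sources with known values, and a set of targets whose rows are all greater than those of the sources, with $M$ points in all. The best offer to each target from its candidates among the sources can be found in time $O(M\log^2n)$. A run on $M$ points in all takes time $O(M\log^3n)$. Both tasks need space $O(M+\log n)$.

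**Proof:** For the first task, halve the range of columns. Every source in the left half is a candidate for every target in the right half. Sort these sources and targets by diagonal, and keep only the best source on each diagonal. Lemma 1 holds for any values at the sources, so the diagonal of the best source does not increase as that of the target increases. We scan the sources for the median target, and recurse on the two sides of its best source. This takes time $O(M\log n)$. We then treat each half of the columns recursively.

For a run, halve the range of rows. Solve the upper half recursively, pass its offers to the lower half as above, and solve the lower half recursively. The subsets can be kept as segments of one array, which gives the space bound. •

By induction, and because the functions $f_{ij}$ are nondecreasing, no value computed in a run is smaller than the true value. So no offer that a point $q$ receives in a run is smaller than the true offer of $\pi(q)$, and an offer from any other point is strictly larger. In particular, if $q$ and $\pi(q)$ both take part and the value of $\pi(q)$ is correct, then the run finds the correct winner and value for $q$.

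Let $H_I$ be the strip of rows $(I-2)b<i\le(I+1)b$, and let $V_J$ be the strip of columns $(J-2)b<j\le(J+1)b$. Each strip has at most $3nb$ points.

**Lemma 7.** Let $p$ be in tile $(I,J)$, and suppose that its anchor, if it has one, is in $X$. Then the run on $H_I$ or the run on $V_J$ finds all values and links of the trail of $p$ correctly. The same is true of the run on $H_I\cup V_J$. Rows below $p$ may be omitted from these runs.

**Proof:** The first point of the trail outside $F(p)$ lies in $H_I$ or in $V_J$. Coordinates increase along the trail and never exceed those of $p$, so the rest of the trail stays in the same strip. The trail starts either at a point of $X$ or at a boundary point, and in both cases its first value is correct. The claim follows by induction along the trail. •

We process the bands in order. When we begin band $I$, the set $X$ consists of the anchors of all points in earlier bands. A *replay* performs the runs on all $2k$ strips, restricted to the rows above band $I$, one after another in the same storage.

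Assume that $k=O(n^{3/40})$. By theorem 1 each run has $O(n^2/k)$ points. So a replay takes time $O(n^2\log^3n)$ and space $O(n^2/k)$. By lemma 7, every point above band $I$ receives its true value in at least one run of the replay.

It remains to find the new anchors. The difficulty is that lemma 7 does not say which of the two runs is right, and we cannot hold all the runs in memory together.

**Lemma 8.** Given the true winners of the points of band $I$, we can find their anchors, and the values of $D$ at those anchors, in time $O(n^2\log^4n)$ and space $O(n^2/k)$.

**Proof:** In one pass over the band we find, for each point $p$, its last ancestor $a$ above the band. If there is none, then $p$ has no anchor. Otherwise consider the two runs on the strips belonging to the tile of $a$. In each run, follow the computed winners back from $a$, stopping at the first point that is in $F(p)$ or has no winner. This gives two *walks*.

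Since $F(a)\subseteq F(p)$, the corresponding walk in the true forest is part of the trail of $a$. By lemma 7, at least one of our two walks is the true one, with correct values. Its end is the anchor of $p$ if it lies in $F(p)$, and otherwise $p$ has no anchor.

If the two walks have the same end, we take that point, with the smaller of its two values. Otherwise pad the shorter walk with blanks. The walks agree in their first entry and differ in their last. Binary search finds an entry where they agree, followed by one where they differ.

The common entry is a point $z$ of the true walk. It is neither in $F(p)$ nor on the boundary, since both walks would then stop there. So the true walk continues to $\pi(z)$, and its run records the true winning offer at $z$. The other run records a strictly larger offer at $z$, or none. Comparing these offers identifies the true walk.

We carry out the searches for all points of the band simultaneously. Each keeps $O(1)$ words and makes one probe into each of its walks per replay, so $O(\log n)$ replays suffice. To answer the probes in a run, traverse its forest depth first, keeping the current path from the root in an array. When the traversal reaches $a$, we can locate the end of the walk by binary search in this array, and read off any of its entries. The cost is less than that of the run. •

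The complete algorithm starts with $X$ empty, and performs the following steps for $I=0,1,\dots,k-1$:

(1) Perform a replay. After each run, pass its offers to the points of band $I$, each of which keeps the best offer seen so far.

(2) Perform a run on band $I$, starting from these offers, and output the values of $E$ in the band.

(3) Find the anchors of the points in the band and add them to $X$, removing duplicates. Discard everything except $X$.

**Theorem 2.** Let $w$ be convex, let every $f_{ij}$ be nondecreasing, and let $n^{77/40}\le S\le n^2$. Then all values of recurrence 1 can be computed deterministically in space $O(S)$ and time $O((n^4/S)\log^4n)$. The chain of winners ending at any given point can be listed within the same bounds.

**Proof:** Take $k=\lceil n^2/S\rceil=O(n^{3/40})$. If the winner of a point in band $I$ lies above the band, then its true offer is made in step 1, by lemma 7. If the winner lies in the band, its true offer is made in step 2, by induction on the rows. No smaller offer is ever made. So step 2 finds the true values and winners, and by lemma 8 step 3 restores the condition on $X$.

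By theorem 1 and lemmas 6 and 8, the space is $O(n^2/k)$, and each of the $k$ bands takes time $O(n^2\log^4n)$.

To list the chain ending at a point of tile $(I,J)$, perform a run on $H_I\cup V_J$ with the final set $X$. Output the trail in reverse, and continue from its anchor. The anchor lies in an earlier band, so at most $k$ such runs are needed. •

The functions in equation 3 are nondecreasing. Taking $S=n^{77/40}$, we can therefore find an optimal RNA structure in the model of [3], for any convex loop energy, in space $O(n^{1.925})$ and time $O(n^{2.075}\log^4n)$.

## Concave Weight Functions

With a concave weight function we can penalize every link whose length is far from a chosen value. Chains can then be made to alternate between rows and columns, and this lets the recurrence simulate a general graph. We describe the simulation in terms of a token that moves on a $q\times q$ board, with coordinates from $0$ to $q-1$.

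A *row move* specifies a set of open cells, and an offset $o(\alpha)$ with $|o(\alpha)|\le q$ for each row $\alpha$. A token at $(\alpha,\beta)$ must go to $(\alpha,\beta+o(\alpha))$ or to $(\alpha,\beta+o(\alpha)+1)$, and the cell it chooses must be open. A *column move* is defined symmetrically.

**Lemma 9.** Given $M\ge1$ moves and two cells, there is an instance of recurrence 1 with $n=O(qM)$ in which $E[n,n]$ tells whether the moves can take the token from the first cell to the second. Its weight function is concave and depends only on $y-x$. Its functions $f_{ij}$ have the form of equation 3, and all its finite data are integers of absolute value $n^{O(1)}$.

**Proof:** Let $L=4q$. Place copies $0,\dots,M$ of the board in the matrix. Each copy is the previous one translated by $(1,L-1)$ for a row move, or by $(L-1,1)$ for a column move. Let

$$w(x,y)=(y-x-L)^2+K_2\max(0,\,|y-x-L|-2q).$$

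As a real function of $y-x$ this has nondecreasing slope, so $w$ is concave. Its second term is zero between consecutive copies, and at least $K_2$ for any other step between cells of the copies.

For a row move, we charge for leaving a cell of the earlier copy and for entering a cell of the later one:

$$\begin{aligned}\mathrm{out}(\alpha,\beta)&=(2o(\alpha)+1)\beta+o(\alpha)(o(\alpha)+1)-K_1\alpha,\\ \mathrm{in}(\alpha,\beta)&=-(2o(\alpha)+1)\beta+K_1\alpha.\end{aligned}$$

Column moves are treated symmetrically, and the charge for leaving the last copy is zero. Call $\mathrm{out}+w+\mathrm{in}$ the *adjusted cost* of a step.

In a row move, the recurrence allows a step from $(\alpha,\beta)$ to $(\alpha',\beta')$ exactly when $\alpha'\ge\alpha$. If $\alpha'=\alpha$, the adjusted cost is

$$(\beta'-\beta-o(\alpha))\,(\beta'-\beta-o(\alpha)-1).$$

This is zero for the two permitted displacements, and positive for all others. If $\alpha'>\alpha$, the adjusted cost is at least $K_1-O(q^2)$, which is positive for a suitable $K_1=O(q^2)$. A step that does not join consecutive copies has adjusted cost at least $K_2-O(qK_1)$, which is positive for a suitable $K_2=O(q^3)$.

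Set $h=\mathrm{out}$ at the starting cell of copy $0$, and $c=\mathrm{in}+\mathrm{out}$ at the open cells of the later copies. All other values of $h$ and $c$, and all boundary values, are $+\infty$. Translate the whole arrangement so that the destination in the last copy is $(n,n)$, dropping cells that fall beyond row or column $n$. Then $E[n,n]$, plus the charge for entering the destination, is the least adjusted cost of a path from the start. We may assume that the destination is open. This cost is then zero exactly when the token can reach it. •

Now let the token have an *address* of $2\mu$ bits. A *switch* on one bit specifies, for each address, which of the two actions "keep the bit" and "flip the bit" are permitted. The routing in the next lemma is the standard combination of radix sorting and packing on a hypercube [7].

**Lemma 10.** A switch can be simulated by three moves on a board with $q=3\cdot2^\mu$. Any permutation $\rho$ of the addresses $0,\dots,A-1$, where $A\le2^{2\mu-1}$, can be carried out by $O(\mu^2)$ switches. Given access to $\rho$, these switches can be computed in $O(\mu)$ bits of space.

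**Proof:** Split the address into halves $\alpha$ and $\beta$, and place the token at $(3\alpha+1,3\beta+1)$. By symmetry we may assume that the bit has value $2^r$ in $\beta$.

First make a column move, with offset $0$ in the columns where the bit is $0$, and offset $-1$ where it is $1$. Staying in row $3\alpha+1$ means keeping the bit. Going to row $3\alpha+2$ means raising it, and going to row $3\alpha$ means lowering it. We open exactly the cells of the permitted actions.

Next make a row move, with offsets $-3\cdot2^r$, $0$ and $3\cdot2^r$ in rows $3\alpha$, $3\alpha+1$ and $3\alpha+2$. Open only the columns congruent to $1$ modulo $3$. Finally repeat the offsets of the first move, opening only the rows congruent to $1$ modulo $3$. This returns the token to row $3\alpha+1$, in the column of its new address.

For the permutation, imagine a token at each address $v<A$. Sort the tokens stably by the bits of their keys $\rho(v)$, least significant first. The highest address bit is spare. In each pass a token copies the current bit of its key into the spare bit. It then rewrites the other address bits, from the lowest upward, to give its new rank, and finally clears the spare bit.

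No two tokens ever meet. If two met after $r$ bits had been rewritten, they would have the same key bit, and old ranks differing by less than $2^r$. Their new ranks would be distinct and congruent modulo $2^r$. But a stable pass does not increase the distance between two tokens with the same key bit. We can therefore permit, at each address of each switch, just the action of the token that passes through it. The rank of a token after any pass can be found by counting, which gives the space bound. •

We use one result of Barnes, Buss, Ruzzo and Schieber [1], their breadth first search that stores only every $K$-th level. Suppose that we can test whether one vertex of a directed graph is within distance $K$ of another. If the graph has $A\ge K$ vertices, then reachability can be decided in polynomial time, with polynomially many tests for distances up to $K$, and with $O((A/K)\log A)$ further bits.

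**Theorem 3.** Let $0<\epsilon\le1$. Suppose that $E[n,n]$ can be computed in polynomial time, with $O(n^{2-\epsilon})$ words of $O(\log n)$ bits, for the concave instances described in lemma 9. Then reachability in a directed graph given by a list of $N$ edges can be decided in polynomial time and $O(N^{1-\epsilon/7})$ bits.

**Proof:** Number the edges from $0$, and give the tail and head of edge $e$ the addresses $2e$ and $2e+1$. Let $\rho$ permute the addresses at each vertex cyclically. Form a graph $\Gamma$ on the addresses, with arcs $v\to\rho(v)$ for all $v$, and $2e\to\rho(2e+1)$ for all $e$. One address reaches another in $\Gamma$ exactly when its vertex reaches the other's vertex in the given graph.

One step in $\Gamma$ consists of a switch on the lowest bit, followed by $\rho$. By lemmas 9 and 10, the existence of a walk of any given length up to $K$ between two addresses is decided by an instance with $n=O(K\sqrt N\log^2N)$. We do not store the instance, since each of its entries can be recomputed in $O(\log N)$ bits when it is needed.

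A distance test therefore takes polynomial time and $O(K^2N^{1-\epsilon/2}\log^5N)$ bits. The search of [1] adds $O((N/K)\log N)$ bits. With $K=\lceil N^{\epsilon/6}\rceil$ the total is $O(N^{1-\epsilon/6}\log^5N)=O(N^{1-\epsilon/7})$. •

## References

[1] Greg Barnes, Jonathan F. Buss, Walter L. Ruzzo, and Baruch Schieber, A Sublinear Space, Polynomial Time Algorithm for Directed s-t Connectivity, SIAM J. Comput. 27 (1998), pp. 1273–1282.

[2] Petr Chmel, Aditi Dudeja, Michal Koucký, Ian Mertz, and Ninad Rajgopal, Frontier Space-Time Algorithms Using Only Full Memory, arXiv:2602.21089, 2026.

[3] David Eppstein, Zvi Galil, and Raffaele Giancarlo, Speeding up Dynamic Programming with Application to the Computation of RNA Structure, Technical Report CUCS-327-88, Columbia University, 1988.

[4] David Eppstein, Zvi Galil, Raffaele Giancarlo, and Giuseppe F. Italiano, Sparse Dynamic Programming II: Convex and Concave Cost Functions, J. ACM 39 (1992), pp. 546–567.

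[5] Daniel S. Hirschberg, A Linear Space Algorithm for Computing Maximal Common Subsequences, Comm. ACM 18 (1975), pp. 341–343.

[6] Lawrence L. Larmore and Baruch Schieber, On-Line Dynamic Programming with Applications to the Prediction of RNA Secondary Structure, J. Algorithms 12 (1991), pp. 490–515.

[7] F. Thomson Leighton, Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes, Morgan Kaufmann, 1992.

[8] Webb Miller and Eugene W. Myers, Sequence Comparison with Concave Weighting Functions, Bull. Math. Biol. 50 (1988), pp. 97–120.

[9] Logan Nye, Universal Hirschberg for Width Bounded Dynamic Programs, arXiv:2512.10132, 2025.

[10] Yuval Rabani and Zvi Galil, On the Space Complexity of Some Algorithms for Sequence Comparison, Theor. Comput. Sci. 95 (1992), pp. 231–244.

[11] Walter J. Savitch, Relationships Between Nondeterministic and Deterministic Tape Complexities, J. Comput. Syst. Sci. 4 (1970), pp. 177–192.
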